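\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eqnref}[1]{Eqn.~(\ref{#1})}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{Static Bertrand Oligopoly:\\ A Short Proof of a Corrected Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Ledvina and Sircar that a differentiated Bertrand game with $N$ firms and unequal costs has a unique Nash equilibrium. As stated, it is false: uniqueness is known to fail, and we show that existence can fail as well. We give a short proof of a corrected version, based on writing each firm's demand as a minimum of smooth demands. We add the hypothesis that subgame profits are single-peaked and that the monopoly choke price is finite. An equilibrium then exists. It is unique if $N=2$, or if no equilibrium has a firm pricing exactly at its choke price. For linear demand, one monotone scalar equation gives all equilibria and decides exactly when there is only one.
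\end{abstract}

\section{Introduction}
We consider a market in which $N$ firms with different costs set prices for substitutable goods. An expensive firm may sell nothing, and the demand for the other goods then changes its functional form. The difficulty in finding an equilibrium is that the set of sellers is not known in advance.

\citet[Theorem 2.1]{LS} assert that this game has a unique Nash equilibrium, and they build a dynamic game on it. Their argument admits firms one at a time and distinguishes three types of outcome. The third type, in which a firm sells nothing but still constrains its rivals, is limit pricing; see \citet{Z} for the linear duopoly. \citet{CV14,CV} characterize the equilibria under linear demand, using an iterative algorithm to find the sellers, and show that with three or more firms there can be a continuum of them. \citet{FH} prove existence for multi-product firms with affine demand.

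The theorem therefore cannot be proved as stated, and our version for general demand is weaker in two respects. We add a single-peak hypothesis, which follows from the concavity condition that \cite{LS} proposes for verifying its own assumptions. For $N\geq3$, our uniqueness statement also excludes limit pricing. Examples show that neither restriction can simply be dropped. For linear demand no restriction is needed to describe all equilibria. There the conclusions are essentially those of \cite{CV}, and our contribution is the proof. No result of these papers is used.

The tools are classical. Existence from quasi-concavity goes back to \citet{D}. Counting equilibria by their indices follows \citet{Di} and \citet{KM}. Reducing a game to one equation for an aggregate is the method of \citet{Se} and \citet{SY}, applied to price competition by \citet{NS}, among others. What makes these tools effective here is the minimum formula of Lemma \ref{lem:min}, which removes the need to search for the set of sellers.

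In Sections \ref{sec:demand} and \ref{sec:lin}, we describe demand and prove the formula. Section \ref{sec:NE} contains the equilibrium theorems, and Section \ref{sec:disc} the counterexamples. We conclude in Section \ref{sec:conc}.

\section{Static Bertrand Game}

\subsection{Systems of Demand}\label{sec:demand}
In a market of $n$ firms, let $d_n(x;y)$ be the possibly negative demand of a firm with price $x\in\R_+$ whose rivals have prices $y\in\R_+^{n-1}$. The model is that of \cite[Assumptions 2.1--2.4]{LS}.

\begin{assump}[Demand]\label{A1}
The function $d_N$ is smooth and symmetric in $y$, with $d_N(0;0)>0$ and $\partial d_N/\partial y_j>0$. For $n=N,\ldots,2$, the function $d_n(\cdot\,;y)$ vanishes at a \emph{choke price} $\hat p_n(y)$, and a firm is removed by placing it at that price:
\begin{equation}\label{eq:remove}
d_{n-1}(x;y)=d_n\big(x;y,\hat p_n(x,y)\big).
\end{equation}
For every $n$, we have $\partial d_n/\partial x<0$.
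\end{assump}

\begin{remark}
The hypotheses of \cite{LS} on $d_{n-1}$ presuppose that $\hat p_n$ exists, so we count this as part of the model. It does not follow from the case $n=N$. For instance, $d_3=\log(e^{y_1}+e^{y_2})-x$ gives $d_2=\log(1+2e^{y-x})$, which has no zero.
\end{remark}

By the implicit function theorem and downward induction, $\hat p_n$ and $d_n$ are smooth, symmetric in $y$ and strictly increasing in each $y_j$, and $d_n(0;0)>0$. Two facts follow in a market of any size.
\begin{itemize}
\item[(a)] The dearest firm has the least demand.
\item[(b)] Removing a firm raises, preserves or lowers the demands of the others according as its own demand is positive, zero or negative.
\end{itemize}
For (a), exchange two prices and use monotonicity. For (b), note that \eqnref{eq:remove} raises, preserves or lowers the price of the removed firm in these three cases.

\begin{define}[Actual Demands]
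Given prices $p$, keep removing a dearest firm for as long as its demand is negative. If $n$ firms remain, their \emph{actual demands} $D_i(p)$ are given by $d_n$. Removed firms have $D_i(p)=0$. A firm is a \emph{seller} if $D_i(p)>0$. It is \emph{on the boundary} if it remains but has zero demand, so that it prices exactly at its choke price.
\end{define}

By (a) and (b), once the dearest firm has nonnegative demand, this stays true under further removals. So these are the actual demands of \cite[Definition 2.2]{LS}.

\begin{lemma}[Minimum Formula]\label{lem:min}
Sort the rivals' prices as $y_{(1)}\leq\cdots\leq y_{(N-1)}$. Under Assumption \ref{A1},
\[
D_i(p)=g(p_i;p_{-i})^+,\qquad\text{where}\qquad g(x;y)=\min_{1\leq n\leq N}d_n\big(x;y_{(1)},\ldots,y_{(n-1)}\big).
\]
\end{lemma}
\begin{proof}
Call the terms of the minimum $f_1,\ldots,f_N$. We use induction on $N$, the case $N=1$ being clear. If the dearest firm has nonnegative demand, then all firms do by (a), and repeated use of (b) gives $f_1\geq\cdots\geq f_N=D_i(p)\geq0$. Otherwise that firm is removed. If it is firm $i$, then $f_N<0$ and both sides vanish. If it is a rival, then $f_{N-1}<f_N$ by (b). Its removal thus changes neither side, and the induction hypothesis applies.
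\end{proof}

The function $g$ is continuous, strictly decreasing in $x$, and symmetric and nondecreasing in $y$. In particular, $p_j\leq p_i$ implies $D_j(p)\geq D_i(p)$, so sellers are strictly cheaper than all other firms.

\subsection{Example: Linear Demand}\label{sec:lin}
Let $d_N(x;y)=A-Bx+C\sum_jy_j$, with $A,C>0$ and $B>(N-1)C$. Put
\[
\alpha=\frac{A}{B-(N-1)C},\qquad \kappa=\frac{C}{B-(N-1)C},\qquad \theta_n=1-\frac{\kappa}{1+n\kappa}.
\]
In a market of $n$ firms, the demand of firm $i$ is
\begin{equation}\label{eq:zn}
(B+C)(z-p_i),\qquad\text{where}\qquad z+\kappa\sum_{j=1}^n(z-p_j)=\alpha .
\end{equation}
For $n=N$ this is a rearrangement. Removing firm $j$ sets $p_j=z$, which deletes its term and gives the next case. The slope of $z-p_i$ in $p_i$ is $-\theta_n<0$, so Assumption \ref{A1} holds.

Deleting a negative term lowers $z$. The removed firms are therefore exactly those priced above the final value of $z$, and
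\begin{equation}\label{eq:z}
D_i(p)=(B+C)(z-p_i)^+,\qquad\text{where}\qquad z+\kappa\sum_{j=1}^N(z-p_j)^+=\alpha .
\end{equation}

\subsection{Nash Equilibrium}\label{sec:NE}
The firms have unit costs $0\leq s_1\leq\cdots\leq s_N$.

\begin{define}
A price vector $p$ is a \textbf{Nash equilibrium} if each $p_i$ maximizes the profit $(p_i-s_i)D_i(p)$ over $[s_i,\infty)$ given $p_{-i}$, and each firm that sells nothing prices at cost.
\end{define}

Write $\Pi_i^n(x;y)=(x-s_i)\,d_n(x;y)$. In the \emph{$n$-firm subgame}, firms $1,\ldots,n$ choose prices in $\R_+$ and receive $\Pi_i^n$, whatever the sign of demand. The first hypothesis below is \cite[Assumption 2.5]{LS}. The second is the one we add.

\begin{assump}[Subgames]\label{A2}
For $n=1,\ldots,N$, the $n$-firm subgame has exactly one equilibrium.
\end{assump}

\begin{assump}[Single Peaks]\label{A3}
Each $\Pi_i^n(\cdot\,;y)$ is strictly quasi-concave on $[s_i,\infty)$, and on all of $\R_+$ when $i\leq n$. The monopoly demand $d_1$ has a zero $\hat p_1$.
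\end{assump}

Strict quasi-concavity means $f(v)>\min\{f(u),f(w)\}$ whenever $u<v<w$. It is preserved by finite minima, and it makes any local maximizer the unique global one.

\begin{remark}
Given Assumptions \ref{A1} and \ref{A2}, Assumption \ref{A3} follows from strict concavity of $\Pi_i^n$ in $x$ for $i\leq n$, the condition proposed in \cite{LS}. Indeed, if $x\geq s_i>s_1$, then $\partial_x^2\Pi_i^n$ is a convex combination of $2\partial_xd_n<0$ and $\partial_x^2\Pi_1^n\leq0$, with positive weight on the former. Also $\Pi_1^1$ is strictly concave and attains a maximum, so it is eventually negative.
\end{remark}

\subsubsection{Existence and Uniqueness of Nash Equilibrium}
Besides Brouwer's theorem, we use the following property of the fixed point index (see \citet{GD}). If a continuous map of a cube into itself has finitely many fixed points, then each has an integer index, depending only on the map near that point, and the indices sum to $1$.

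\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1} and \ref{A3}, a Nash equilibrium exists. If Assumption \ref{A2} also holds, it is unique in each of the following cases:
\begin{itemize}
\item[(i)] no equilibrium has a firm on the boundary;
\item[(ii)] $N=2$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Existence.} Fix $K>\max\{s_N,\hat p_1\}$ and let $X=[0,K]^N$. On $[s_i,\infty)$, the function $x\mapsto(x-s_i)\,g(x;p_{-i})$ is a minimum of strictly quasi-concave functions. It vanishes at $s_i$ and is negative for $x\geq K$, since $g\leq d_1$. It therefore has a unique maximizer $b_i(p_{-i})\in[s_i,K]$, which is continuous in $p_{-i}$ by uniqueness and compactness.

By Lemma \ref{lem:min}, actual profit is the positive part of this function. If $g(s_i;p_{-i})>0$, then $b_i>s_i$ is the only best response, and the firm sells at that price. Otherwise it cannot sell at any admissible price, and $b_i=s_i$. The Nash equilibria are thus exactly the fixed points of $b=(b_1,\ldots,b_N):X\to X$. Brouwer's theorem gives one.

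\smallskip
\emph{Case (i).} For $i\leq n$, the payoff $\Pi_i^n(\cdot\,;y)$ is nonnegative exactly between $s_i$ and $\hat p_n(y)$. Its unique maximizer $R_i^n(y)$ lies there and is continuous in $y$. If $y\in[0,K]^{n-1}$ then $\hat p_n(y)<K$, for otherwise $d_n(K;K,\ldots,K)\geq0$, and (b) would give $d_1(K)\geq0$. Hence
\[
F^n=\big(R_1^n,\ldots,R_n^n,s_{n+1},\ldots,s_N\big),\qquad n=0,\ldots,N,
\]
maps $X$ continuously into itself. By Assumption \ref{A2} it has just one fixed point $p^{\star,n}$, whose index must be $1$.

Let $p$ be an equilibrium with $n$ sellers. They are firms $1,\ldots,n$, because $s_i<p_i<p_j=s_j$ whenever $i$ sells and $j$ does not. Suppose no firm is on the boundary at $p$. Then every demand tested in the removal procedure is nonzero, and these demands are continuous in the sorted prices. So on a neighborhood $U$ of $p$, firms $1,\ldots,n$ sell according to $d_n$ and the others sell nothing.

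For $q$ near $p$, each vector $(b_i(q_{-i}),q_{-i})$ lies in $U$. If $i>n$, this forces $b_i=s_i$. If $i\leq n$, it makes $b_i>s_i$ a local maximizer of $\Pi_i^n$, so $b_i=R_i^n$. Thus $b=F^n$ near $p$. Consequently $p=p^{\star,n}$, and its index as a fixed point of $b$ is $1$. In case (i) this applies to every equilibrium. There are finitely many, and their indices sum to $1$, so there is exactly one.

\smallskip
\emph{Case (ii).} If $d_1(s_1)\leq0$, nobody can sell and $s$ is the only equilibrium. Assume $d_1(s_1)>0$. By (i), we may suppose that some equilibrium $p$ has a firm on the boundary. It is not firm 1, for then nobody would sell and (b) would give $d_1(s_1)=0$. So $p_2=s_2=\hat p_2(p_1)$, and hence $R_2^2(p_1)=s_2$. By (b), $g(x;s_2)=d_2(x;s_2)$ for $x\geq p_1$, so the optimality of $p_1$ gives $R_1^2(s_2)\leq p_1$. By the intermediate value theorem, $R_1^2\circ R_2^2$ has a fixed point in $[0,p_1]$, that is, $p_1^{\star,2}\leq p_1$.

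An equilibrium in which firm 2 sells has no boundary firm, so it would be $p^{\star,2}$. This is impossible, since $\hat p_2(p_1^{\star,2})\leq s_2$. Every equilibrium therefore equals $(b_1(s_2),s_2)$.
\end{proof}

\subsubsection{Nash Equilibrium with Linear Demand}
Under linear demand, the $\Pi_i^n$ are strictly concave quadratics, and
\[
R_i^n(y)=\frac{s_i+\hat p_n(y)}2,\qquad \hat p_n(y)=\frac{\alpha+\kappa\sum_jy_j}{1+(n-1)\kappa}.
\]
These best responses form a contraction in the maximum norm, so all three assumptions hold. We now find every equilibrium directly, without a fixed point theorem.

Put $\lambda_0=0$ and $\lambda_k=\theta_k/(1+\theta_k)$ for $k\geq1$. This is a strictly increasing sequence in $[0,1)$. Let $n(z)$ and $m(z)$ count the firms with $s_i<z$ and $s_i\leq z$, respectively, and define
\[
H(z)=z+\kappa\lambda_{n(z)}\sum_{i=1}^N(z-s_i)^+ .
\]
The function $H$ is strictly increasing, left-continuous and unbounded in both directions. Its right limit $H(z+)$ has $m(z)$ in place of $n(z)$. Hence exactly one $z$ satisfies
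\begin{equation}\label{eq:H}
H(z)\leq\alpha\leq H(z+).
\end{equation}

\begin{theorem}\label{thm:lin}
Let demand be linear, let $z$ solve \eqnref{eq:H}, and write $n=n(z)$, $m=m(z)$. The Nash equilibria are exactly the vectors with
\[
p_i=z-\mu_i(z-s_i)\quad(i\leq n),\qquad p_i=s_i\quad(i>n),
\]
where
\begin{equation}\label{eq:mu}
\mu\in[\lambda_n,\lambda_m]^n,\qquad z+\kappa\sum_{i=1}^n\mu_i(z-s_i)=\alpha .
\end{equation}
An equilibrium exists, and all equilibria have the same sellers and total sales. The equilibrium is unique unless $n\geq2$ and $H(z)<\alpha<H(z+)$, in which case the equilibria form a polytope of dimension $n-1$.
\end{theorem}

\begin{proof}
Let $p$ be any price vector, and for now define $z$ by \eqnref{eq:z}, with $n=n(z)$ and $m=m(z)$. For $p$ to be an equilibrium, we need $s_i<p_i<z$ for $i\leq n$ and $p_i=s_i\geq z$ for $i>n$. Suppose $p$ has this form. The firms $i>n$ cannot sell at any admissible price, so they are optimizing.

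If a seller cuts its price slightly, $z$ falls and \eqnref{eq:z} has $n$ positive terms. If it raises its price slightly, $z$ rises and there are $m$. Since $(x-s_i)\,g(x;p_{-i})$ is a minimum of concave functions on $[s_i,\infty)$, the one-sided first-order conditions
\[
\theta_n(p_i-s_i)\leq z-p_i\leq\theta_m(p_i-s_i)
\]
are necessary and sufficient. They say that $\mu_i=(z-p_i)/(z-s_i)$ lies in $[\lambda_n,\lambda_m]$, and \eqnref{eq:z} becomes the equation in (\ref{eq:mu}). Conversely, any $(z,\mu)$ satisfying (\ref{eq:mu}) defines a vector of the required form with that value of $z$, and hence an equilibrium.

As $\mu$ ranges over the cube, the left side of the equation in (\ref{eq:mu}) ranges over $[H(z),H(z+)]$. So a solution exists exactly when $z$ satisfies \eqnref{eq:H}. This fixes the sellers and the total sales $(B+C)(\alpha-z)/\kappa$. The coefficients $z-s_i$ are positive, so $\mu$ is unique if $n\leq1$ or $\alpha$ is an endpoint of the interval. Otherwise the equation defines a hyperplane through the interior of the cube.
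\end{proof}

\subsection{Discussion of the Hypotheses}\label{sec:disc}
We show that both halves of \cite[Theorem 2.1]{LS} fail without our restrictions. The first example is an instance of the multiplicity found by \citet{CV}.

\begin{prop}[Failure of Uniqueness]
There is a three-firm game satisfying Assumptions \ref{A1}--\ref{A3} that has a continuum of Nash equilibria.
\end{prop}
\begin{proof}
Take linear demand with $(A,B,C)=(64,3,1)$ and $s=(0,0,35)$. Then $\alpha=64$, $\kappa=1$, $\lambda_2=2/5$ and $\lambda_3=3/7$, so $H(35)=63$ and $H(35+)=65$. By Theorem \ref{thm:lin}, the equilibria are $(20+t,\,21-t,\,35)$ for $0\leq t\leq1$.
\end{proof}

\begin{prop}[Failure of Existence]
There is a duopoly satisfying Assumptions \ref{A1} and \ref{A2} that has no Nash equilibrium.
\end{prop}
\begin{proof}
Start from linear demand with $(A,B,C)=(700,2,1)$ and $s=(0,501)$. The two-firm subgame has the equilibrium $(300+\frac2{15},\,500+\frac8{15})$. Since $H(501)=668<700<701.4=H(501+)$, Theorem \ref{thm:lin} shows that the only Nash equilibrium is $(302,501)$.

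Now add to $d_2(x;y)$ a smooth function $\varphi(x,y)\geq0$ supported in the open disc $\Omega$ of radius $1/5$ about $(303,501)$, with $\varphi(303,501)=1/10$ and $|\nabla\varphi|<1$. The derivatives of $d_2$ keep their signs. The choke price is still $\hat p_2(y)=350+y/2$, and the line $y=350+x/2$ misses $\Omega$, so $d_1(x)=1050-3x/2$ is unchanged. Thus Assumption \ref{A1} holds.

Consider either the actual game or the two-firm subgame. Firm 2's payoff changes only at prices near $303$, which are below its cost and yield a loss, so its best responses are unchanged. For $|p_1-303|<1/5$ its best response is $(1702+p_1)/4>501.2$. Every equilibrium therefore lies outside $\Omega$. There firm 1 earns what it did before, while its deviations earn at least as much as before. Hence any equilibrium is also one of the corresponding linear game.

The subgame equilibrium survives, because the line $y=500+\frac8{15}$ misses $\Omega$. So Assumption \ref{A2} holds. The Nash equilibrium does not survive: at $(302,501)$ firm 1 earns $302\cdot597=180294$, while the price $303$ earns $303\cdot\min\{595.1,\,595.5\}=180315.3$.
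\end{proof}

The linear duopoly in this proof also locates an error in the construction of \cite{LS}. In the boundary case, that construction has firm 1 maximize $\Pi_1^2(\cdot\,;s_2)$, which gives $p_1=300.25$. At this price firm 2 is removed, so $\Pi_1^2$ is not the actual profit. The true best response is $302$, at the kink where the two terms of the minimum formula cross.

\section{Conclusion}\label{sec:conc}
Writing actual demand as a minimum lets single-peakedness pass from the subgames to the full Bertrand game. Under that added hypothesis, existence follows from Brouwer's theorem. An index count then shows that, when each subgame has one equilibrium, multiplicity requires an equilibrium with a firm on the boundary. For linear demand, multiplicity occurs exactly when $\alpha$ lies strictly inside a jump of $H$ and at least two firms sell. For nonlinear demand with $N\geq3$, we have not described the equilibrium set when boundary firms occur.

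\end{document}
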